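# A Group-Delay Lower Bound on the Fault Isolation Horizon of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, a window of $n$ samples separates the faults of a linear plant of order $n$ whenever the fault subsystem has no zeros. We show that this horizon is in general not robust to noise. The order is the mean of the group delay $\tau(\omega)$ of the all-pass filter that has the plant's poles, whereas robustness depends on its peak $\tau_*$.

Fix $p$ sensors, $r<p$ fault channels and a bound below one on the spectral radius. Suppose the window length $L$ falls short of $\tau_*/(p-r)$ by a fixed fraction. Then, for every observable plant, the normalized observability matrix or the fault-to-residual map has a singular value exponentially small in $n$.

For $p=r+1$, this threshold is sharp for all plants at a fixed $H^\infty$ distance from having a zero. If the window also observes the state well, the poles of such a plant determine its isolation margin up to factors independent of $n$ and $L$. The number of nearly indiscernible fault directions is then the mean of $(\tau-L)_+$, up to an arbitrarily small fraction of $n$ for large $n$.

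## I. INTRODUCTION

A parity-space diagnosis filter removes the unknown state from a window of $L$ measurements and attributes what remains to a fault [2]. Sheikhi, Gleizer, Mohajerin Esfahani and Keviczky [1] build such a filter from healthy data. They classify the residual by its angles to subspaces called fault dictionaries. Using [3], they express the intersections of the dictionaries through transmission zeros once $L\ge n$. In particular, faults are discernible at that horizon when there are no zeros. They leave the analysis under noise open.

Principal angles are also used to describe isolability in [4], and perturbations of data-driven detection subspaces are studied in [5]. The masking of an early impulsive fault by the initial state is quantified in [6]. On the algebraic side, [7] bounds solutions of Bézout's identity, with constants that depend on the degree. The matrix corona estimates of [8], [9] do not depend on the degree, but they concern filters of infinite length. To our knowledge, none of these works determines the window needed to separate arbitrary fault signals robustly.

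**Contributions:** We prove a lower bound on the horizon of stable plants whose state is well observed in the window (Theorem 3.4). It applies to every classifier. We then prove an order-independent guarantee for finite windows, which matches the lower bound when $p=r+1$ and the plant is far from having a zero (Theorem 4.4). This covers two competing faults and three sensors, the configuration in the experiments of [1]. Theorem 4.5 gives the corresponding robust form of the dimension count in [1].

The lower bound compares two densities, in the spirit of Landau [10]. It uses a unitary perturbation as in Clark [11] and the displacement argument of Beckermann and Townsend [12]. Pan [13] treats Vandermonde matrices in a related way. The function $\tau$ is familiar from rational orthonormal bases [14], and for a single repeated pole its peak appears in the coefficient asymptotics of [15].

**Notation.** The variable $\lambda=1/z$ is the unit delay. The unit disc and circle are $\mathbb D$ and $\mathbb T$, and $m$ is normalized arc length. Sequences are identified with Fourier series, and $H^2$ consists of those without negative frequencies. Unmarked norms are Euclidean, operator or $L^2$ norms. The projection onto frequencies $\ge L$ is $P_{\ge L}$, and $\|\cdot\|_L$ is the norm of samples $0,\dots,L-1$. We write $x_+=\max(x,0)$. Vectors may be complex, which does not change the singular values of real matrices.

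## II. THE ISOLATION MARGIN

### A. System

After subtracting the response to the known input, consider the real system
$$x_{k+1}=Ax_k+Bf_k,\qquad y_k=Cx_k+Df_k+e_k ,$$
with $n\ge1$ states, $p$ sensors and output noise $e_k$. The $r$ components of $f_k$, $1\le r<p$, are the actuator or sensor channels of two competing hypotheses. Two single faults give $r=2$. Put $G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$.

**Assumption 2.1.** The spectral radius $\rho$ of $A$ is below one, $(A,C)$ is observable, and $\|G\|_\infty\le1$.

This assumption holds throughout. Its last part only fixes the unit of $f$. We choose coordinates in which
$$A^\top A+C^\top C=I, \tag{1}$$
so that the free response $\mathcal Ox=C(I-\lambda A)^{-1}x$ has norm $\|x\|$.

### B. Residual

The noise-free output over a window is $\mathcal O_Lx+\mathcal T_Lf$, where $\mathcal O_L$ is the observability matrix and $\mathcal T_L$ is the block Toeplitz matrix of $G$. Both have norm at most one. Let the rows of $\mathcal K_L$ be an orthonormal basis of the left nullspace of $\mathcal O_L$, and put $R_L=\mathcal K_L\mathcal T_L$. Then
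$$\|R_Lf\|=\min_x\|\mathcal O_Lx+\mathcal T_Lf\| .$$
The two dictionaries are the two groups of columns of $R_L$.

**Definition 2.1.** The *isolation margin* and the *observability margin* are
$$\gamma_L=\min_{\|f\|=1}\|R_Lf\|,\qquad o_L=\min_{\|x\|=1}\|\mathcal O_Lx\| .$$
The number $N_L(t)$ is the largest dimension of a subspace on which $\|R_Lf\|\le t\|f\|$.

Thus $o_L^2$ is the least fraction of the energy of a free response that falls in the window. The noise-free theory concerns $N_L(0)$.

**Proposition 2.1.**

(i) Let the noise be white and Gaussian with covariance $\sigma^2I$. For each $a>0$ there are two scenarios, one for each hypothesis, whose faults have joint norm $a$ and on one of which any given classifier errs with probability at least $\frac12-a\gamma_L/(4\sigma)$.

(ii) The least angle $\vartheta_L$ between two nonzero dictionaries satisfies $\sin\vartheta_L\ge\gamma_L$. If each dictionary has least singular value at least $\mu>0$, then $\sin\vartheta_L\le\sqrt2\gamma_L/\mu$.

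(iii) If $L\le L'$, then $\gamma_L\le\sqrt2\gamma_{L'}$.

*Proof.* Let $(f^1,f^2)$ be a unit minimizer for $\gamma_L$. With suitable initial states, the faults $af^1$ and $-af^2$ give mean outputs at distance $a\gamma_L$. The two output laws then have total variation distance at most $a\gamma_L/(2\sigma)$, which gives (i).

A residual generated by a fault $g$ of one hypothesis has norm at most $\|g\|$. Its distance from the other dictionary is at least $\gamma_L\|g\|$. Conversely, one of $f^1,f^2$ has a residual of norm at least $\mu/\sqrt2$, and that residual is within $\gamma_L$ of the other dictionary. This gives (ii).

For (iii), cover the long window by short ones, using each instant at most twice, and add the squared inequalities. □

### C. Group delay

Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Define
$$\theta(\lambda)=\prod_{i=1}^n\frac{\lambda-a_i}{1-\bar a_i\lambda},\qquad 
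\tau(\omega)=\frac{d}{d\omega}\arg\theta(e^{i\omega})=\sum_{i=1}^n\frac{1-|a_i|^2}{|e^{i\omega}-a_i|^2},$$
and let $\tau_*=\max\tau$. Each summand is a Poisson kernel, with mean one and logarithmic derivative at most $2|a_i|/(1-|a_i|^2)$ in modulus. Hence
$$\int\tau\,dm=n,\qquad n\le\tau_*\le n\frac{1+\rho}{1-\rho},\qquad |\tau'|\le\frac{\tau}{1-\rho}. \tag{2}$$

## III. A LOWER BOUND ON THE HORIZON

The matrix $\Gamma=[\mathcal O_L\ \ \mathcal T_L]$ has $n+rL$ columns and $pL$ rows, so it is injective only if $(p-r)L\ge n$. We show that good conditioning requires this count to hold in each frequency band, with $\tau$ as the density of the states.

**Lemma 3.1.** There is an orthogonal $U$ with $\operatorname{rank}(U-A)\le p$ that has at least $\int_I\tau\,dm-p$ eigenvalues in every closed arc $I$.

*Proof.* Write the polar decomposition as $A=U(I-Y)$. By (1), $0\preceq Y\preceq I$ and $\operatorname{rank}Y\le p$. Enlarging the arc slightly, we may assume that its endpoints $e^{i\alpha},e^{i\beta}$ are not eigenvalues of $U$. For $|a|<1$, the integral over $I$ of the Poisson kernel at $a$ is
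$$m(I)+\frac1\pi\Big[\operatorname{Im}\log(1-ae^{-i\omega})\Big]_{\omega=\alpha}^{\omega=\beta}.$$
For $a\in\mathbb T$ other than the endpoints, this expression is the indicator of $a\in I$. We sum it over the eigenvalues of $A$ and over those of $U$. It then suffices to bound by $p\pi/2$ the argument, continued from $\lambda=0$, of
$$\frac{\det(I-\lambda A)}{\det(I-\lambda U)}=\det\big(I+Y^{1/2}\lambda U(I-\lambda U)^{-1}Y^{1/2}\big).$$
The Hermitian part of $\lambda U(I-\lambda U)^{-1}$ is at least $-I/2$ for $|\lambda|\le1$. So the matrix on the right has all its eigenvalues in the open right half-plane. At most $p$ of them differ from one, which gives the bound. □

**Lemma 3.2.** Let $Z_q$ be the cyclic shift $(Z_qf)_k=f_{k+1\bmod L}$ on $(\mathbb C^q)^L$, and put $V=U\oplus Z_r$ and $\nu=2p+r$. Let $I$ be a closed arc of half-length $a$, let $\eta>0$ satisfy $(1+\eta)a<\pi$, and let $k\ge0$ be an integer. Then the spectral subspace of $V$ for $I$ contains a subspace of dimension at least
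$$\int_I\big(\tau-(p-r)L-\eta pL\big)\,dm-\nu(k+1) \tag{3}$$
on which $\|\Gamma w\|\le\sqrt2(1+\eta)^{-k}\|w\|$.

*Proof.* If $f_0=0$, then $Z_p\Gamma(x,f)$ and $\Gamma(Ax,Z_rf)$ agree except in their last sample. Hence $Z_p\Gamma-\Gamma(A\oplus Z_r)$ has rank at most $p+r$, and
$$\operatorname{rank}(Z_p\Gamma-\Gamma V)\le\nu .$$

The eigenvalues of $Z_q$ are the $L$th roots of unity, each repeated $q$ times. Let $\mathcal V$ be the spectral subspace of $V$ for $I$. Let $P$ be the spectral projection of $Z_p$ for the concentric open arc of half-length $(1+\eta)a$. By Lemma 3.1,
$$\dim\mathcal V\ge\int_I(\tau+rL)\,dm-p-r,\qquad \operatorname{rank}P\le(1+\eta)pL\,m(I)+p .$$

Let $X=(\Gamma-P\Gamma)|_{\mathcal V}$, and let $Z',V'$ be the restrictions of $Z_p,V$ to $\ker P$ and $\mathcal V$. With $\zeta_0$ the midpoint of $I$, put
$$\Psi_1=(Z'-\zeta_0)^{-1}(Z'+\zeta_0),\qquad \Psi_2=(V'-\zeta_0)(V'+\zeta_0)^{-1}.$$
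Then
$$X-\Psi_1X\Psi_2=2\zeta_0(Z'-\zeta_0)^{-1}(Z'X-XV')(V'+\zeta_0)^{-1}$$
has rank at most $\nu$. By telescoping, $X-\Psi_1^kX\Psi_2^k$ has rank at most $\nu k$. Since $Z'$ and $V'$ are unitary,
$$\|\Psi_1\|\,\|\Psi_2\|\le\frac{\tan(a/2)}{\tan((1+\eta)a/2)}\le\frac1{1+\eta}.$$

Take the vectors of $\mathcal V$ annihilated by both $P\Gamma$ and $X-\Psi_1^kX\Psi_2^k$. They form a subspace of dimension at least (3). On it $\Gamma=\Psi_1^kX\Psi_2^k$, and $\|X\|\le\sqrt2$. □

**Lemma 3.3.** Suppose that $\|\Gamma w\|\le\sigma\|w\|$ on a subspace of dimension $d\ge1$. Then $o_L\gamma_L\le4\sigma$. If $0<\sigma\le o_L/2$, then also $N_L(4\sigma/o_L)\ge d$.

*Proof.* For $w=(x,f)$ in the subspace, $o_L\|x\|\le\sigma\|w\|+\|f\|$. Thus $o_L\|w\|\le\sigma\|w\|+2\|f\|$. If $\sigma\le o_L/2$ and $o_L>0$, this gives $\|w\|\le4\|f\|/o_L$. So $w\mapsto f$ is injective, and $\|R_Lf\|\le\|\Gamma w\|\le4\sigma\|f\|/o_L$. In the remaining cases the first claim follows from $\gamma_L\le1$. □

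**Theorem 3.4.** Let $0<\varepsilon<1$ and $(p-r)L\le(1-\varepsilon)\tau_*$. Every plant satisfying Assumption 2.1 has
$$o_L\,\gamma_L\le 8\exp\Big(-\frac{\varepsilon^3(1-\rho)\,\tau_*}{340\,p^2}\Big). \tag{4}$$

*Proof.* Center $I$ at a maximizer of $\tau$, and take $a=\varepsilon(1-\rho)/2$ and $\eta=\varepsilon/(4p)\le1/8$. By (2), $\tau\ge(1-\varepsilon/2)\tau_*$ on $I$. The integrand in (3) is therefore at least $\varepsilon\tau_*/4$, and the integral is at least
$$Q=\frac{\varepsilon^2(1-\rho)\tau_*}{8\pi}.$$
If $Q<3p$, the right side of (4) exceeds one. Otherwise take $k=\lfloor Q/(3p)\rfloor-1$. Since $\nu<3p$, the quantity (3) is positive. Lemmas 3.2 and 3.3 give
$$o_L\gamma_L\le4\sqrt2\,(1+\eta)^{2-Q/(3p)} .$$
Now use $4\sqrt2(9/8)^2<8$, $\log(1+\eta)\ge8\eta/9$ and $108\pi<340$. □

Since $\tau_*\ge n$, the bound is exponential in the order for fixed $\varepsilon,\rho,p$. If $o_L$ is bounded below, Proposition 2.1(i) shows that reliable isolation of all faults needs an exponentially large fault-to-noise ratio, even with the exact model. By Proposition 2.1(iii), the same holds for every shorter window.

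**Remark 3.1.** The factor $o_L$ cannot be omitted. With three identical sensors, faults in the first two have $\gamma_L\ge1/\sqrt3$ for all $L$, whatever the poles.

## IV. SHARPNESS OF THE BOUND

### A. Distance to a zero

The fault subsystem *has a zero* if $D$, or $\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}$ for some $z\in\mathbb C$, lacks full column rank.

**Definition 4.1.** Let $\delta$ be the least value of $\|G-\hat G\|_\infty$ over complex $\hat B,\hat D$ for which $(A,\hat B,C,\hat D)$ has a zero. Here $\hat G$ is the corresponding transfer matrix.

Complete $\begin{bmatrix}A\\C\end{bmatrix}$ to an orthogonal matrix $\Omega=\begin{bmatrix}A&B_0\\C&D_0\end{bmatrix}$, and put $M(\lambda)=D_0+\lambda C(I-\lambda A)^{-1}B_0$. Conservation of energy gives $\|\mathcal Ox+Mv\|^2=\|x\|^2+\|v\|^2$ for $v\in H^2$. Hence $M$ is unitary on $\mathbb T$, and
$$M^*\mathcal Ox\ \text{ has only negative frequencies.} \tag{5}$$
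Multiplying $\begin{bmatrix}I-\lambda A&-\lambda B_0\\C&D_0\end{bmatrix}$ on the right by $\Omega^\top$ and taking determinants gives $\det M=\pm\theta$.

**Lemma 4.1.** There is $\tilde G$, holomorphic near $\overline{\mathbb D}$, with $G(\zeta)=M(\zeta)\tilde G(\bar\zeta)$ on $\mathbb T$. On $\overline{\mathbb D}$, all singular values of $G$ and $\tilde G$ lie in $[\delta,1]$.

*Proof.* For $|z|\le1$, consider
$$(A-zI)x+Bf=B_0v,\qquad Cx+Df=D_0v .$$
Multiplication by $\Omega^\top$ shows that these equations are equivalent to
$$x=-(I-zA^\top)^{-1}(A^\top B+C^\top D)f,\qquad v=(B_0^\top B+D_0^\top D)f-zB_0^\top x .$$
Define $\tilde G(z)f=v$. Eliminating $x$ at $z=\bar\zeta$ gives the factorization.

A zero with $|z|\le1$ occurs exactly when $\tilde G(z)$ loses column rank. Any other zero occurs exactly when $G$ loses column rank in $\mathbb D$. For a constant matrix $\Delta$, both $G-\Delta$ and $G-M\Delta$ are admissible in Definition 4.1, at distance $\|\Delta\|$. The second replaces $\tilde G$ by $\tilde G-\Delta$. This proves the lower bounds, and the maximum principle gives the upper bounds. □

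### B. Two estimates

The first estimate adapts the method of Wolff and Uchiyama, in the matrix form of [8], [9], to the Koszul complex (see [16]). Its dependence on $\delta$ is the one obtained in [8], [9]. We need a bound on the correction term itself, so we give the proof.

Let $F$ be $r\times p$ and holomorphic near $\overline{\mathbb D}$, with $\delta^2I\preceq W:=FF^*\preceq I$ on $\overline{\mathbb D}$ and $\delta>0$. Put $w=\det W$, $\Phi=F^*W^{-1}$ and $\Pi=I-\Phi F$. Let $\varphi_1,\dots,\varphi_r$ be the columns of $F^*$, and define
$$Ev=\varphi_1\wedge\dots\wedge\varphi_r\wedge v\in\Lambda^{r+1}\mathbb C^p .$$
Then $E^*$ is holomorphic, $FE^*=0$ and $E^*E=w\Pi$. Also $\|E\|\le1$ and $\|\Phi\|\le1/\delta$.

**Lemma 4.2.** For each $\mathbb C^r$-valued polynomial $h$ there is $t\in L^2(\mathbb T;\Lambda^{r+1}\mathbb C^p)$, depending linearly on $h$, such that
$$\Phi h-E^*t\in H^2,\qquad \|t\|\le12\,r\,\delta^{-r-1}\log(e/\delta)\,\|h\| .$$

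*Proof.* Put $\xi=w^{-1}E\,\bar\partial(\Phi h)=w^{-1}EF'^*W^{-1}h$. Since $F\bar\partial(\Phi h)=0$, we have $E^*\xi=\bar\partial(\Phi h)$. Solve $\bar\partial t_0=\xi$ near $\overline{\mathbb D}$ by a Cauchy transform. Then $\Phi h-E^*t_0$ is holomorphic. Let $t$ be the negative-frequency part of $t_0$ on $\mathbb T$, so that $\Phi h-E^*t\in H^2$.

Green's formula reads $\int_{\mathbb T}v\,dm-v(0)=\int_{\mathbb D}\partial\bar\partial v\,d\mu$, where $d\mu$ is $\frac2\pi\log\frac1{|\lambda|}$ times area measure. Therefore
$$\|t\|=\sup_u\Big|\int_{\mathbb D}\partial(u^\top\xi)\,d\mu\Big|, \tag{6}$$
where $u$ ranges over vector polynomials with $u(0)=0$ and $\|u\|=1$. Write $|\cdot|$ for pointwise norms, and set
$$a=W^{-1/2}h,\quad \dot a=W^{1/2}\partial(W^{-1}h),\quad b=w^{-1/2}u,\quad \dot b=w^{1/2}\partial(u/w).$$
Let $S=\Pi F'^*W^{-1/2}$ and $q=\operatorname{tr}S^*S$. From $\partial\bar\partial W-(\partial W)W^{-1}\bar\partial W=F'\Pi F'^*$, differentiation gives
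$$\partial\bar\partial\log w=q,\qquad \partial\bar\partial|a|^2=|\dot a|^2-|Sa|^2,\qquad \partial\bar\partial|b|^2=|\dot b|^2-q|b|^2. \tag{7}$$

Let $\ell=2r\log(e/\delta)\ge2$, so that $e^{-1}\le w^{1/\ell}\le1$. For holomorphic $v$, the first identity in (7) gives $\partial\bar\partial(w^{1/\ell}|v|^2)\ge\ell^{-1}qw^{1/\ell}|v|^2$. Hence $\int q|v|^2d\mu\le e\ell\|v\|^2$. Together with (7) and Green's formula, this yields
$$\int q|a|^2d\mu\le e\ell\,\delta^{-2}\|h\|^2,\qquad \int|\dot a|^2d\mu\le(1+e\ell)\,\delta^{-2}\|h\|^2,$$
$$\int q|b|^2d\mu\le e\ell\,\delta^{-2r},\qquad \int|\dot b|^2d\mu\le(1+e\ell)\,\delta^{-2r}.$$

The matrix $EF'^*$ is antiholomorphic, and $w^{-1/2}EF'^*W^{-1/2}$ has norm $\|S\|\le\sqrt q$. Thus
$$|\partial(u^\top\xi)|\le\sqrt q\,\big(|\dot b|\,|a|+|b|\,|\dot a|\big).$$
By Cauchy–Schwarz, (6) is at most $(1+2e\ell)\delta^{-r-1}\|h\|\le6\ell\,\delta^{-r-1}\|h\|$. □

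The second estimate involves only the poles. Let
$$\mathcal S=H^2\ominus\theta H^2=\{v(\lambda)/\det(I-\lambda A):\ v\text{ a scalar polynomial},\ \deg v<n\}.$$
Let $\kappa_{L,1}\le\dots\le\kappa_{L,n}$ be the singular values of the map that keeps the first $L$ samples of an element of $\mathcal S$. Put $\kappa_L=\kappa_{L,1}$. This number is positive exactly when $L\ge n$.

**Lemma 4.3.**

(i) Let $0<\kappa\le1$ and $d=\#\{j:\kappa_{L,j}<\kappa\}$. On a subspace of codimension $d$ in $\lambda^LH^2$, every $v$ equals $P_{\ge L}(\theta s)$ for some $s\in H^2$ with $\|s\|\le\|v\|/\kappa$.

(ii) If $0<\varepsilon\le1$ and $L\ge(1+\varepsilon)\tau_*$, then $\kappa_L\ge0.9\,\varepsilon^{3/4}$.

(iii) $\sum_j(1-\kappa_{L,j}^2)\le\int(\tau-L)_+\,dm+\sqrt{n/(1-\rho)}$.

*Proof.* (i) Let $Js=P_{\ge L}(\theta s)$. On $\lambda^LH^2$ we have $JJ^*=I-P_{\ge L}P_{\mathcal S}P_{\ge L}$, whose eigenvalues below one are the $\kappa_{L,j}^2$ below one. Take $s=J^*(JJ^*)^{-1}v$ on the spectral subspace for $[\kappa^2,1]$.

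(ii) Write $\theta=\sum\theta_k\lambda^k$. The function $\bar\theta P_{\mathcal S}v$ is the negative-frequency part of $\bar\theta v$. So the nonzero numbers $(1-\kappa_{L,j}^2)^{1/2}$ are the nonzero singular values of the Hankel matrix $H=(\theta_{L+1+i+j})_{i,j\ge0}$.

Julia's inequality states that, for $\zeta\in\mathbb T$ and $\lambda\in\mathbb D$,
$$\frac{|\theta(\zeta)-\theta(\lambda)|^2}{1-|\theta(\lambda)|^2}\le|\theta'(\zeta)|\,\frac{|\zeta-\lambda|^2}{1-|\lambda|^2}.$$
Here $|\theta'(\zeta)|\le\tau_*$. Put $v=\sqrt\varepsilon/2$ and $s=(\tau_*-v)/(\tau_*+v)\le e^{-2v/\tau_*}$. Applying the inequality along radii gives $|\theta|\ge(1-v)/(1+v)$ on $s\le|\lambda|\le1$.

By reflection, $\theta$ is holomorphic on $|\lambda|\le1/s$ and bounded there by $(1+v)/(1-v)\le e^{2v+v^3}$. The matrix $H$ is $s^{L+1}$ times the corresponding Hankel matrix of $\theta(\lambda/s)$, multiplied on both sides by $\operatorname{diag}(s^i)$. Hence
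$$\|H\|\le e^{-2(1+\varepsilon)v+2v+v^3}=e^{-7\varepsilon^{3/2}/8}.$$
It follows that $\kappa_L^2=1-\|H\|^2\ge(1-e^{-7/4})\varepsilon^{3/2}\ge0.81\,\varepsilon^{3/2}$.

(iii) The left side equals $\operatorname{tr}H^*H=\sum_k(k-L)_+|\theta_k|^2$. For real $t$,
$$\sum_k|\theta_k|^2e^{it(k-L)}=\int\exp\Big(i\int_0^t(\tau(\omega+s)-L)\,ds\Big)\,dm(\omega).$$
This differs from $\int e^{it(\tau-L)}dm$ by at most $\min(2,bt^2/2)$, where $b=\int|\tau'|\,dm\le n/(1-\rho)$. The identity $|x|=\frac1\pi\int_{\mathbb R}(1-\cos tx)t^{-2}dt$ now gives
$$\sum_k|k-L|\,|\theta_k|^2\le\int|\tau-L|\,dm+\frac4\pi\sqrt b .$$
Finally, use $x_+=(|x|+x)/2$ and $\sum_kk|\theta_k|^2=\int\tau\,dm$. □

### C. The margin and the number of hidden directions

For $\delta>0$, put
$$c_\delta=\frac{\delta^{r+1}}{37\,r\log(e/\delta)},\qquad C_\delta=\frac{26\,r\log(e/\delta)}{\delta^{2r}} .$$

**Theorem 4.4.** Let Assumption 2.1 hold and let $\delta>0$.

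(i) For every $L$, $c_\delta\kappa_L\le\gamma_L\le\delta$. In particular, if $0<\varepsilon\le1$ and $L\ge(1+\varepsilon)\tau_*$, then
$$\gamma_L\ge0.9\,c_\delta\,\varepsilon^{3/4}.$$

(ii) If $p=r+1$, then $o_L\gamma_L\le C_\delta\kappa_L$ for every $L$.

(iii) If $p=r+1$, $0<\kappa\le1$ and $0\le t<c_\delta\kappa$, then $N_L(t)\le\#\{j:\kappa_{L,j}<\kappa\}$.

*Proof.* (First part.) A subsystem with a zero has a nonzero fault with zero residual. For a finite zero this fault is an exponential, which is nonzero by observability. If the feedthrough matrix is rank deficient, it is an impulse at the last sample. Changing $G$ by $\delta$ in $H^\infty$ changes $R_L$ by at most $\delta$. Hence $\gamma_L\le\delta$.

For the lower bound, assume $\kappa_L>0$. Given a fault $f$, put $h=\sum_{k<L}\bar f_k\lambda^{L-1-k}$. We construct $g\in H^2$ with
$$G^\top g=h,\qquad P_{\ge L}(M^\top g)=0,\qquad \|g\|\le\frac{\|h\|}{c_\delta\kappa_L}. \tag{8}$$
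By (5), such a $g$ makes the coefficient of $\lambda^{L-1}$ in $g^\top\mathcal Ox$ vanish. The same coefficient in $g^\top(\mathcal Ox+Gf)$ is then $\|f\|^2$. Thus $\|f\|^2\le\|g\|\,\|\mathcal O_Lx+\mathcal T_Lf\|$ for all $x$, which proves the bound.

Apply Lemma 4.2 to $(G^\top,h)$, obtaining $\Phi,E,t$. Apply it also to $(\tilde G^\top,\lambda^{L-1}h(1/\lambda))$, obtaining $\tilde\Phi,\tilde E,\tilde t$. On the circle, evaluate all tilded functions at $\bar\zeta$, and put $t_1=\zeta^{L-1}\tilde t$. Then $P_{\ge L}(\tilde\Phi h-\tilde E^*t_1)=0$, and $\tilde E^*$ has no positive frequencies.

Let $\Theta$ be the $(r+1)$st exterior power of $M^\top$. It is unitary on $\mathbb T$, and $G=M\tilde G$ gives
$$M^\top\Phi=\tilde\Phi,\qquad M^\top E^*=\tilde E^*\Theta .$$
By Jacobi's identity for complementary minors, the entries of $\theta\Theta^{-1}$ are minors of $M$ up to sign. So $\theta\Theta^{-1}$ is holomorphic in the disc.

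Lemma 4.3(i), applied to each coordinate with $\kappa=\kappa_L$, gives $s\in H^2$ with
$$P_{\ge L}(\theta s)=P_{\ge L}(t_1-\Theta t),\qquad \|s\|\le(\|t\|+\|t_1\|)/\kappa_L. \tag{9}$$
Define $g=\Phi h-E^*(t+\theta\Theta^{-1}s)$. Then $g\in H^2$ and $G^\top g=h$. Moreover,
$$M^\top g=(\tilde\Phi h-\tilde E^*t_1)+\tilde E^*(t_1-\Theta t-\theta s)$$
has no frequency $\ge L$. Finally, $\|g\|\le\|h\|/\delta+\|t\|+\|s\|$, which gives (8).

(Second part.) Define $k(\lambda)\in\mathbb C^p$ by $k^\top y=\det[\,G\ \ y\,]$. Then $\delta^r\le|k|\le1$ on $\overline{\mathbb D}$. A Schur complement gives
$$\det(I-\lambda A)\;k^\top\mathcal Ox=\det\begin{bmatrix}I-\lambda A&-\lambda B&-x\\C&D&0\end{bmatrix}.$$
Expansion along the last column shows that this polynomial has degree below $n$. So $x\mapsto s=k^\top\mathcal Ox$ is a contraction from $\mathbb C^n$ into the $n$-dimensional space $\mathcal S$. It is either onto or has a kernel. In both cases some unit vector $x$ satisfies $\|s\|_L\le\kappa_L$.

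Apply Lemma 4.2 to the single row $k^\top$, with $\delta^r$ in place of $\delta$ and with $h$ the first $L$ terms of $s$. We obtain $z\in H^2$ with
$$k^\top(\mathcal Ox-z)=O(\lambda^L),\qquad \|z\|\le\tfrac12C_\delta\kappa_L .$$
Choose a constant vector $v$ with $k(0)^\top v\ne0$. The matrix $[\,G\ \ v\,]$ is invertible at the origin, so $\mathcal Ox-z=Gf+v\alpha$ for power series $f$ and $\alpha$. Multiplying by $k^\top$ shows that $\alpha=O(\lambda^L)$.

Thus $\mathcal O_Lx-\mathcal T_Lf$ equals $z$ on the window. It follows that $\gamma_L\|f\|_L\le\|z\|$ and $o_L\le\|f\|_L+\|z\|$. Since $\gamma_L\le1$, we obtain $o_L\gamma_L\le2\|z\|$.

(Third part.) For $p=r+1$, the function $P_{\ge L}(t_1-\Theta t)$ is scalar and linear in $h$. Let $d=\#\{j:\kappa_{L,j}<\kappa\}$. By Lemma 4.3(i), (9) can be solved with $\kappa$ in place of $\kappa_L$ after imposing $d$ linear conditions on $h$. So $\|R_Lf\|\ge c_\delta\kappa\|f\|$ on a subspace of codimension at most $d$. □

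**Remark 4.1.** Let $p=r+1$, and let $\delta$ and $o_L$ be bounded below. Then $\gamma_L$ is comparable to $\kappa_L$, uniformly in the order and the horizon. If $\rho$ is also bounded away from one, Theorems 3.4 and 4.4 place the transition from exponentially small to order-independent margins at $L=\tau_*$. When all poles are at the origin, $\kappa_n=1$, and the horizon $L=n$ of [1] is already robust.

To count the nearly indiscernible directions, define
$$\Delta_L=\int\big(\tau-(p-r)L\big)_+\,dm .$$

**Theorem 4.5.** Fix $p$, $r$, $\rho_0<1$, $o_0>0$ and $0<\varepsilon\le1$. There are $c>0$ and $n_0$ with the following property. If Assumption 2.1 holds, $\rho\le\rho_0$, $n\ge n_0$ and $o_L\ge o_0$, then
$$N_L(e^{-cn})\ge\Delta_L-\varepsilon n .$$
If in addition $p=r+1$ and $\delta>0$, then
$$N_L\big(c_\delta\sqrt\varepsilon/2\big)\le\Delta_L+\varepsilon n .$$

*Proof.* (Lower bound.) We may assume $L\le\tau_*$, since otherwise $\Delta_L=0$. By (2), $L$ and $\max|\tau'|$ are then at most $2n/(1-\rho_0)^2$.

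Divide $\mathbb T$ into $J\ge3$ equal arcs whose endpoints are not eigenvalues of $V$. Choose $J$ so that $\tau$ varies by at most $\varepsilon n/3$ on each arc. Then
$$\sum_I\Big(\int_I(\tau-(p-r)L)\,dm\Big)_+\ge\Delta_L-\varepsilon n/3 .$$
Choose $\eta\le1$ with $\eta pL\le\varepsilon n/3$. Both $J$ and $\eta$ can be taken to depend only on $p,\rho_0,\varepsilon$. Put $k=\lfloor\varepsilon n/(3J\nu)\rfloor-1$, which is nonnegative for large $n$.

Apply Lemma 3.2 to each arc that contributes to the sum. The resulting subspaces are mutually orthogonal. Their sum has dimension at least $\Delta_L-\varepsilon n$, and $\Gamma$ has norm at most $\sqrt{2J}(1+\eta)^{-k}$ on it. Lemma 3.3 gives the claim for large $n$.

(Upper bound.) Take $\kappa^2=\varepsilon/2$ and $d=\#\{j:\kappa_{L,j}<\kappa\}\le n$. By Lemma 4.3(iii),
$$d\le\kappa^2n+\sum_j(1-\kappa_{L,j}^2)\le\frac{\varepsilon n}2+\Delta_L+\sqrt{\frac n{1-\rho_0}} .$$
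Theorem 4.4(iii) completes the proof. □

## V. EXAMPLES

**Example 1.** According to [1], two sensor dictionaries intersect trivially for $L\ge n$ when there are three sensors and each observes the state. Let $n$ be even, let $0<a<1$, and put $\beta=\big(\frac{\lambda-a}{1-a\lambda}\big)^{n/2}$. Consider
$$y_1=(\beta^2+\beta)u,\qquad y_2=(\beta^2-\beta)u,\qquad y_3=\beta^2u ,$$
with a fault in sensor 1 or sensor 2. Each transfer function has degree $n$. So the cascade realization is minimal, and each sensor observes the state. Here $\tau_*=n(1+a)/(1-a)$. We claim that, for $0<\varepsilon\le1/4$,
$$\sin\vartheta_L\le400\,e^{-\varepsilon^3n/3060}\quad\text{if }L\le(1-\varepsilon)\tau_*,$$
$$\sin\vartheta_L\ge0.3\,\varepsilon^{3/4}\quad\text{if }L\ge(1+\varepsilon)\tau_* .$$

The free responses are $y=(w+v,\,w-v,\,w)$, where $w=\beta v+s$ and $v,s\in H^2\ominus\beta H^2$. Let $\kappa'$ be the quantity $\kappa_L$ associated with $\beta$. Then $\kappa'\|v\|\le\|v\|_L$ and $\kappa'\|s\|\le\|w\|_L+\|v\|_L$. Since
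$$\|y\|^2=5\|v\|^2+3\|s\|^2,\qquad \|y\|_L^2=2\|v\|_L^2+3\|w\|_L^2,$$
we obtain $o_L\ge\kappa'/3$.

The first claim is trivial for $n<8$. Otherwise $L_0=\lfloor(1-\varepsilon)\tau_*\rfloor\ge\frac54\cdot\frac{\tau_*}2$, and Lemma 4.3(ii) applied to $\beta$ gives $o_{L_0}\ge1/10$. The parity relation $y_1+y_2-2y_3=0$ shows that each dictionary has least singular value at least $1/\sqrt6$. Now apply (4) at $L_0$, followed by Proposition 2.1(iii) and (ii).

For the second claim, suppose a free response matches $(f^1,f^2,0)$ on the window within $\sigma$. Since $w\in\mathcal S$, we have $\|v\|\le\|w\|\le\sigma/\kappa_L$. Hence $\|f\|\le3\sigma/\kappa_L$, so $\gamma_L\ge\kappa_L/3$, and Lemma 4.3(ii) applies.

Thus each fault is robustly detectable at every horizon. For $a=0.9$, however, robust isolation needs about $19n$ samples when $n$ is large. For fixed $a<1/3$, the margin $o_n$ is bounded below, and the integral formula in the proof of Lemma 3.1 gives $\Delta_n=\frac2\pi n\arcsin a$. At $L=n$ the dictionaries then intersect trivially, yet a number of fault directions proportional to $n$ have exponentially small residuals.

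**Example 2.** The three-sensor plant simulated in [1] has characteristic polynomial
$$\chi(z)=z^4-2.580z^3+2.406z^2-0.956z+0.136 .$$
Its signs alternate at $0,\,0.5,\,0.7,\,0.8,\,1$, so all four poles lie in $(0,1)$. Therefore
$$\tau_*=\tau(0)=\frac{2\chi'(1)}{\chi(1)}-4=\frac{104}3 .$$
This exceeds both horizons used there, $L=5$ and $L=15$. The constants in (4) are too weak to be informative at this order, so the example only illustrates how far $\tau_*$ can be from $n$.

## VI. CONCLUSIONS

The condition $L\ge n$ for noise-free discernibility cannot in general be strengthened to a noise guarantee that is uniform in the order. For stable plants with a well-observed state and poles away from the unit circle, every classifier needs a window of about $\tau_*/(p-r)$ samples at large orders. A window slightly longer than $\tau_*$ suffices whenever the plant is far from having a zero, so the two bounds agree for $p=r+1$. For more sensors they differ by the factor $p-r$, and the exact threshold of an individual plant remains open. The dependence of the constants on $\varepsilon$ and $\delta$ has not been optimized.
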